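# Lower Bounds for Posterior Approximation by the Weighted Lasso Bootstrap

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We work in the normal linear model

$$Y_i=x_i'\beta_0+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,\sigma^2),\qquad i=1,\dots,n,\tag{1}$$

where $\sigma$ is known, the $n\times p$ design $X$ is nonrandom and of rank $p$, and $\beta_0$ has $q$ nonzero entries. Except in Theorem 2.2 and its lemmas, $p$ is fixed and

$$\max_{i\le n}\|x_i\|_2^2=\mathcal O(1),\qquad C_n:=X'X/n\to C,\quad C\text{ nonsingular}.\tag{2}$$

Let $W_1,\dots,W_n$ be iid positive weights, independent of $Y$, from a fixed law with mean $1$ and variance $v\in(0,\infty)$. Put $D=\operatorname{diag}(W_1,\dots,W_n)$. The Weighted Lasso Bootstrap (WLB) of Ng and Newton (2018) takes $W_i\sim\exp(1)$ and computes

$$\widehat\beta^w_n=\arg\min_\beta\ \sum_{i=1}^nW_i(Y_i-x_i'\beta)^2+\lambda_n\|\beta\|_1.\tag{3}$$

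It descends from the approximate posterior sampler of Newton and Raftery (1994). The posterior that corresponds to (3) is that of the Bayesian Lasso (Park and Casella, 2008), with density proportional to

$$\exp\left\{-\frac{\|Y-X\beta\|_2^2+\lambda_n\|\beta\|_1}{2\sigma^2}\right\}.\tag{4}$$

For $\lambda_n=o(\sqrt n)$, Theorem 2.2(a) of Ng and Newton (2018) gives (3) the same normal limit as (4). For $\lambda_n$ of order $\sqrt n$, their approximations depend on the sample path. So does the posterior, and one may hope that better weights or a better penalty would make the two agree. We determine how far such changes can go.

Call $\widehat\beta^*_n$ a **weighted rule** if it is a measurable function of the weights, the vector $X'DY$, and auxiliary random variables independent of $(Y,D)$. The function may depend on any nonrandom quantity. Every estimator

$$\arg\min_\beta\ \sum_{i=1}^nW_i(Y_i-x_i'\beta)^2+R_n(\beta),\qquad (D,R_n)\text{ independent of }Y,\tag{5}$$

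is a weighted rule, whether or not the random penalty $R_n$ is convex, provided ties are broken without further use of $Y$. The class also allows normalized weights, thresholding, and refitting with the same weights. It excludes steps that return to the unweighted data, such as cross-validation and importance sampling.

We prove three results.

1. For fixed $p$ and any sequence of priors, some weighted rule approximates the posterior if and only if the posterior is asymptotically of conjugate normal form, with covariance at most $1/v$ times that of least squares. For (4), approximation uniformly in $\beta_0$ is possible exactly when $\lambda_n=o(\sqrt n)$ and $v\le1$.

2. Take exponential weights, $p\log n\ll n$ and $\sqrt p\ll\lambda_n\ll\sqrt n$. Under conditions on the design and on the sparsity and size of $\beta_0$, the least Wasserstein error in approximating (4) has exact order $\lambda_n\sqrt{p/n}$ in standardized units. The WLB attains this order. When the order diverges, every weighted rule is asymptotically singular to the posterior.

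3. For fixed $p$ and $\lambda_n/\sqrt n\to\lambda_0\in(0,\infty)$, the limiting minimax error over weighted rules is $\exp\{-(2r^2+o(1))/v\}$ as $v\downarrow0$. Here $r$ is the lowest frequency at which the characteristic function of a limiting posterior can vanish.

Earlier work studies particular randomizations. Newton, Polson and Xu (2021) propose random penalty weights as a posterior approximation, which Lopes, Polson and Sokolov (2025) describe as a conjecture. Ng and Newton (2022) find the limits of three weighting schemes, and Rosen and Xu (2026) give first-order theory under constraints. Pompe (2021) shows, for fixed smooth priors, that weighting the log prior is generally not second-order correct. The closest negative result is that of Nie and Ročková (2023). They show that reweighted spike-and-slab Lasso draws put mass at zero where the posterior does not, and they respond by centering the penalty at random. Our lower bounds cover all random penalties at once.

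That random quadratic penalties can sample normal posteriors is well known (Papandreou and Yuille, 2010; Bardsley et al., 2014). The converse, in an exact Gaussian shift experiment, is close to the factorization theorem of Ehm and Müller (1983) for comparing exponential families, combined with Cramér's (1936) theorem. We give a direct proof that handles arbitrary sequences of priors and leads to the sharp exponent in the third result.

## 2 Asymptotics for Weighted Rules

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\gamma_{\min},\gamma_{\max}$ for extreme eigenvalues. The vector $\xi$ is standard normal with density $\phi$. Also $\mu(g)=\int g\,d\mu$ and $\widehat\psi(\omega)=\int e^{i\omega'z}\psi(z)\,dz$. Primes never involve complex conjugation. Positive constants $c$ and $K$ may change from line to line.

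We standardize the parameter as $\theta=(X'X)^{1/2}(\beta-\beta_0)/\sigma$, and write $\theta^*$ for a weighted rule in these units. Let $U=X(X'X)^{-1/2}$ have rows $u_i'$, let $\eta=\epsilon/\sigma$, and put

$$Z=U'\eta,\qquad T=U'D\eta,\qquad S=U'DU,\qquad Q=U'D^2U.$$

Thus $Z\sim N(0,I)$ is the standardized least squares estimator. A prior may be improper as long as its posteriors are proper. The posterior of $\theta$ given $Z=z$ is denoted by $\pi_{n,z}$, and it satisfies $\pi_{n,z}(d\theta)\propto e^{z'\theta}\pi_{n,0}(d\theta)$. The error of a rule is

$$\Delta_n=\mathbb E\sup_g\big|\mathbb E[g(\theta^*)\mid Y]-\pi_{n,Z}(g)\big|,$$

where $g$ ranges over $1$-Lipschitz functions bounded by $1$. Using all $1$-Lipschitz functions gives the Wasserstein error $\Delta_n^W$, and using indicators gives the total variation error $\Delta_n^{TV}$. Note that $\Delta_n\le\min(\Delta_n^W,2\Delta_n^{TV})$.

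For the Bayesian Lasso, $\pi_{n,z}$ has density proportional to $\phi(\theta-z)e^{-V_n(\theta)}$, where

$$V_n(\theta)=\ell_n\sum_{j=1}^p|b_j+a_j'\theta|,\qquad \ell_n=\frac{\lambda_n}{2\sigma\sqrt n},\qquad b_j=\frac{\sqrt n\,\beta_{0,j}}{\sigma},$$

and $a_j'$ is row $j$ of $C_n^{-1/2}$. If $\beta_0$ is fixed and $\ell_n\to\ell<\infty$, then $V_n-V_n(0)$ converges to

$$V(\theta)=\ell\sum_{j=1}^p\Big[\operatorname{sgn}(\beta_{0,j})(C^{-1/2}\theta)_j+|(C^{-1/2}\theta)_j|\,1_{\{\beta_{0,j}=0\}}\Big].\tag{6}$$

By dominated convergence, $\pi_{n,z}$ then converges in total variation to $\pi_z\propto\phi(\theta-z)e^{-V(\theta)}$.

The lower bounds rest on the fact that reweighting hides a Gaussian part of $Z$.

**Lemma 2.1. (Hidden Gaussian Component)** *Let $\mathcal G$ be generated by $D$, $T$ and the auxiliary variables. Every weighted rule is $\mathcal G$-measurable, and*

$$Z\mid\mathcal G\sim N(SQ^{-1}T,\ \Sigma_W),\qquad \Sigma_W=I-SQ^{-1}S.$$

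*Under (2), $S\to I$, $Q\to(1+v)I$ and $\Sigma_W\to s^2I$ in probability, where $s^2=v/(1+v)$. Hence, for complex functions with $|g_n|\le1$,*

$$\limsup_n\big|\mathbb E\,e^{i\omega'Z}g_n(\theta^*)\big|\le e^{-s^2|\omega|^2/2}.\tag{7}$$

*Also under (2), the law of $T-Z$ given $Y$ converges weakly, in probability, to $N(0,vI)$.*

*Proof.* We have $X'DY=X'DX\beta_0+\sigma(X'X)^{1/2}T$. Given $D$, the pair $(Z,T)$ is centered normal with covariance blocks $I,S,Q$. This gives the first two claims. Since $\sum u_iu_i'=I$ and $\max|u_i|\to0$, the weak law for weighted sums gives the limits. Conditioning on $\mathcal G$ gives (7). The last claim is Lindeberg's theorem for $\sum(W_i-1)\eta_iu_i$, because $\sum\eta_i^2u_iu_i'\to I$ and $\max|\eta_iu_i|\to0$ in probability. □

**Theorem 2.1. (Attainable Posteriors)** *Assume (1) and (2). Let the prior and $\beta_0$ depend on $n$ arbitrarily. The following are equivalent.*

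*(a) Some sequence of weighted rules has $\Delta_n\to0$.*

*(b) There are nonrandom vectors $m_n$ and matrices $0\preceq\Sigma_n\preceq v^{-1}I$ such that the bounded Lipschitz distance between $\pi_{n,Z}$ and $N(m_n+\Sigma_nZ,\Sigma_n)$ tends to zero in probability.*

*(c) Some sequence of estimators (5) with quadratic $R_n$ has $\Delta_n\to0$.*

**Corollary 2.1.1.** *Assume (1) and (2).*

*(a) For the Bayesian Lasso, there are weighted rules not depending on $\beta_0$ with $\sup_{\beta_0}\Delta_n\to0$ if and only if $\lambda_n=o(\sqrt n)$ and $v\le1$.*

*(b) If $\beta_0$ is fixed, $q<p$ and $\lambda_n/\sqrt n\to\lambda_0\in(0,\infty)$, there is no sequence of priors for which the estimator (3) has $\Delta_n\to0$.*

**Theorem 2.2. (Optimal Error in Growing Dimension)** *Assume (1), let $W_i\sim\exp(1)$, and let the target be (4). Suppose that for some $\kappa\ge1$,*

$$\kappa^{-1}I\preceq C_n\preceq\kappa I,\qquad \max_i|x_i|^2\le\kappa p,\qquad p-q\ge p/\kappa.$$

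*There are positive constants $c_0,K_0,c,K$, depending only on $\kappa$, such that the following hold whenever*

$$p\log n\le c_0n,\qquad K_0\sqrt{p/n}\le\ell_n\le c_0,\qquad |\beta_{0,j}|\ge K_0\sigma/\sqrt n\ \text{ for all nonzero }\beta_{0,j}.$$

*(a) Every weighted rule satisfies*

$$\Delta_n^W\ge c\,\ell_n\sqrt p,\qquad \Delta_n\ge c\,\ell_n,\qquad \Delta_n^{TV}\ge1-\frac{K}{\ell_n^2}\Big(\frac1p+\frac pn\Big).$$

*(b) The WLB satisfies $\Delta_n^W\le K\ell_n\sqrt p$. So does weighted least squares with no penalty.*

For the last theorem, define

$$r(\beta_0)=\inf\Big\{|t|:\ t\in\mathbb R^p,\ \int e^{it'\theta}\pi_z(d\theta)=0\text{ for some }z\in\mathbb R^p\Big\}.$$

**Theorem 2.3. (Exact Exponent in the Critical Regime)** *Assume (1) and (2), let $\ell_n\to\ell\in(0,\infty)$, and let the target be (4). Fix $\varepsilon>0$.*

*(a) Let $\beta_0$ be fixed with $q<p$. Then $0<r(\beta_0)<\infty$, and every sequence of weighted rules satisfies*

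$$\liminf_n\Delta_n\ge c\exp\{-(2r(\beta_0)^2+\varepsilon)/v\}.$$

*(b) There are weighted rules, not depending on $\beta_0$, with*

$$\limsup_n\ \sup_{\beta_0}\Delta_n^{TV}\le K\exp\{-(2r(0)^2-\varepsilon)/v\}.$$

*The constants do not depend on the weight law or the rule. In particular, as $v\downarrow0$,*

$$v\log\Big(\inf_{\text{rules}}\ \limsup_n\ \sup_{\beta_0}\Delta_n\Big)\to-2r(0)^2,$$

*where the infimum is over weighted rules not depending on $\beta_0$.*

**Discussion on Theorem 2.1:** As a uniform posterior approximation, the range $\lambda_n=o(\sqrt n)$ of Ng and Newton (2018) cannot be extended by any fixed weight law or any penalty in (5). Changing the prior does not give their critical regime a Bayesian meaning either. The obstruction goes beyond the atoms of the Lasso, since it also applies to rules with smooth output. It is caused by the data weights. With no data weights, a Gumbel process penalty samples the posterior of any proper prior exactly (Maddison, Tarlow and Minka, 2014).

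**Discussion on Theorem 2.2:** For fixed $p$, fixed $\beta_0$ with $q<p$, and $1\ll\lambda_n\ll\sqrt n$, the optimal error has order $\lambda_n/\sqrt n$. The WLB is rate optimal, but no penalty improves on ignoring the prior by more than a constant factor. When $p$ grows, $\lambda_n=o(\sqrt n)$ no longer suffices. For example, take $p\asymp\sqrt n$ and $\lambda_n=n^a$ with $1/4<a<1/2$, under the stated conditions on $X$ and $\beta_0$. Then $\Delta_n^{TV}\to1$ for every weighted rule.

**Discussion on Theorem 2.3:** The radius $r$ is the distance from $\mathbb R^p$ to the complex zeros of the limiting marginal likelihood. For $C=I$, it is the infimum of $|\operatorname{Im}z|$ over the roots of

$$e^{-\ell z}\Phi(z-\ell)+e^{\ell z}\Phi(-z-\ell)=0,$$

where $\Phi$ is the standard normal distribution function. The theorem shows that reaching a small error $\delta$ requires $v\le(2r^2+o(1))/\log(1/\delta)$. Nie and Ročková (2023) also use weights of small variance, for reasons of posterior contraction. The rule in part (b) post-processes a weighted least squares draw, and we do not claim that it has the form (5). We also do not evaluate the constants, which may be small.

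## 3 Appendix

The theorems are proved in order, each after its lemmas. We use one consequence of Fourier inversion twice. An integrable $\psi$ with $|\widehat\psi(\omega)|\le e^{-s^2|\omega|^2/2}$ agrees almost everywhere with an entire function satisfying

$$|\psi(x+iy)|\le s^{-p}e^{|y|^2/(2s^2)}.\tag{8}$$

**Lemma 3.1.** *Suppose Theorem 2.1(a) holds. After translating $\theta$ by nonrandom vectors, the transforms $M_n(z)=\int e^{z'\theta}\pi_{n,0}(d\theta)$ are bounded in $n$ for each $z\in\mathbb R^p$.*

*Proof.* Let $g_j^\pm(\theta)=\{1\pm\max(-1,\min(\theta_j,1))\}/2$. Translate $\theta$ and $\theta^*$ so that $\mathbb E\pi_{n,Z}(g_j^\pm)=1/2$ for all $j$. This preserves $\Delta_n$ and the relation $\pi_{n,z}\propto e^{z'\theta}\pi_{n,0}$.

Fix $R$, and let $g$ be one of these functions. By Lemma 2.1 and $\mathbb E|\mathbb E(Z\mid\mathcal G)|^2\le p$, there is $c>0$ with the following property. For large $n$, with probability at least $9/10$, the density of $Z$ given $\mathcal G$ is at least $c$ on $\{|z|\le R\}$. Also $\mathbb Eg(\theta^*)\ge2/5$ for large $n$. Put

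$$B_n=\{|z|\le R:\pi_{n,z}(g)<c/10\}.$$

Then

$$\Delta_n\ge\mathbb E\big[\{g(\theta^*)-\pi_{n,Z}(g)\}1_{B_n}(Z)\big]\ge\Big(\frac{3c}{10}-\frac c{10}\Big)\operatorname{vol}(B_n),$$

so $\operatorname{vol}(B_n)\to0$.

Let $\mathbf e_j$ be the coordinate vectors. In any fixed unit ball we can now choose $z_n$ such that, for large $n$,

$$\pi_{n,z_n\pm\mathbf e_j}(\pm\theta_j\le1)\ge c/10\quad\text{for all $j$ and both signs.}$$

The left side is at most $e/\pi_{n,z_n}(e^{\pm\theta_j})$. Therefore the mean of $\pi_{n,z_n}$ is bounded. By Jensen's inequality, $1/M_n(z_n)=\pi_{n,z_n}(e^{-z_n'\theta})$ is bounded away from zero.

Choose such points near each vertex of a large simplex. Their convex hull contains any prescribed $z$ if the simplex is large enough, and $M_n$ is convex. □

*Proof of Theorem 2.1.* Assume (a). It suffices to obtain (b) along a further subsequence of any subsequence. Translate as in Lemma 3.1. The laws $\pi_{n,0}$ are then tight, and each $e^{z'\theta}$ is uniformly integrable under them. Along a subsequence, $\pi_{n,0}$ converges weakly to a law $\nu$ whose Laplace transform $M$ is entire. For every real $z$, $\pi_{n,z}$ converges to $\nu_z\propto e^{z'\theta}\nu$.

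For $t\in\mathbb R^p$ put

$$\psi_t(z)=\phi(z)\,\nu_z(e^{it'\theta})=\phi(z)\frac{M(z+it)}{M(z)}.$$

Since $\Delta_n\to0$, (7) gives

$$|\widehat\psi_t(\omega)|\le e^{-s^2|\omega|^2/2}\quad\text{for all }t,\omega.\tag{9}$$

So $\psi_t$ has an entire extension satisfying (8), and the identity $\psi_t(z)M(z)=\phi(z)M(z+it)$ holds on $\mathbb C^p$. At $z=x+iy$, choose $t=-y$. Jensen's inequality gives $M(x)\ge e^{-K|x|}$, so

$$|M(z)|\ge s^pe^{-|y|^2/(2s^2)}|\phi(z)|M(x)\ge ce^{-K|z|^2}.$$

Thus $M$ has no zeros, and the entire function $-\log M$ has real part at most $K(1+|z|^2)$. By the Borel–Carathéodory inequality on complex lines, $\log M$ is a polynomial of degree at most two. Hence $\nu=N(m,\Sigma)$ and $\nu_z=N(m+\Sigma z,\Sigma)$ for some $m$ and $\Sigma\succeq0$.

Now (9) reads $|\omega+\Sigma t|^2+t'\Sigma t\ge s^2|\omega|^2$. Take $\omega$ to be a unit eigenvector of $\Sigma$ with eigenvalue $a$, and take $t=-\omega/(1+a)$. This gives $1/(1+a)\ge s^2$, that is, $a\le1/v$. Undoing the translation proves (b).

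Assume (b). Draw $\zeta\sim N(0,\Sigma_n-v\Sigma_n^2)$ independently, and set

$$\theta^*=m_n+\zeta+\widetilde\Sigma_nT,\qquad \widetilde\Sigma_n=\Sigma_n+I/n.$$

The last claim of Lemma 2.1 gives $\Delta_n\to0$. The weighted sum of squares divided by $2\sigma^2$ equals $\frac12\theta'S\theta-T'\theta$ up to a constant. The rule minimizes this plus

$$\tfrac12(\theta-m_n-\zeta)'\widetilde\Sigma_n^{-1}(\theta-m_n-\zeta)-\tfrac12\theta'S\theta,$$

which is quadratic and does not involve $Y$. This proves (c), and (c) implies (a). □

*Proof of Corollary 2.1.1.* (a) Suppose $\ell_n\to0$ and $v\le1$. The Lipschitz constant of $V_n$ tends to zero, so $\pi_{n,z}$ approaches $N(z,I)$ in total variation, uniformly in $z$ and $\beta_0$. By Lemma 2.1, weighted least squares plus independent $N(0,(1-v)\sigma^2(X'X)^{-1})$ noise has $\sup_{\beta_0}\Delta_n\to0$.

For the converse, pass to any subsequence with $\ell_n\to\ell\in[0,\infty]$. If $\ell<\infty$, take $\beta_0=0$. Theorem 2.1 forces $\pi_z$ to be normal with covariance at most $v^{-1}I$ for almost every $z$. By (6), this requires $\ell=0$ and $v\le1$.

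If $\ell=\infty$, take $\beta_0=\frac12\lambda_n(X'X)^{-1}\mathbf 1$. The vector $\vartheta=(X'X)^{1/2}\beta/\sigma$ is a nonrandom translate of $\theta$. Its posterior density is proportional to

$$\phi(\vartheta-Z)\exp\Big\{-\ell_n\sum_j\big(|a_j'\vartheta|-a_j'\vartheta\big)\Big\}.$$

This converges to $N(Z,I)$ conditioned on the cone $\{C^{-1/2}\vartheta\ge0\}$. The limit is not normal, which contradicts Theorem 2.1.

(b) In standardized units, (3) minimizes $\frac12\theta'S\theta-T'\theta+V_n(\theta)$. By Lemma 2.1 and convergence of minimizers of convex functions, as in Knight and Fu (2000), its unconditional limit is

$$\theta_\infty=\arg\min_\theta\{\tfrac12|\theta-T_\infty|^2+V(\theta)\},\qquad T_\infty\sim N(0,(1+v)I).$$

If $\Delta_n\to0$ for some priors, Theorem 2.1 makes $\theta_\infty$ normal.

Let $L$ be the proper subspace on which $(C^{-1/2}\theta)_j=0$ whenever $\beta_{0,j}=0$. On $L$, the subdifferential of $V$ is a fixed translate of a parallelotope spanning $L^\perp$. So the values of $T_\infty$ mapped into $L$ have nonempty interior. The same holds for the complement of $L$, because the minimizer is a continuous and surjective function of $T_\infty$. Thus $0<P(\theta_\infty\in L)<1$, which no normal law permits. □

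In the next three lemmas the assumptions of Theorem 2.2 hold, with $c_0$ small and $K_0$ large. The constants $c,K$ depend only on $\kappa$. We put $h=\max_i|u_i|^2\le\kappa^2p/n$, and note that $V_n$ is Lipschitz with constant $\Lambda_n=\ell_n\sqrt{\kappa p}$.

**Lemma 3.2.** *We have $\mathbb E\|S^{-1}\|^8\le K$ and $\mathbb E|(S-I)T|^2\le Kph$. For every unit vector $a$,*

$$\mathbb E(a'\Sigma_Wa-\tfrac12)^2\le Kh.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $p\times p$ matrices $A_i$ of norm at most $h$, with $\mu=\gamma_{\max}(\sum\mathbb EA_i)$ and $x\ge e\mu$,

$$P\Big\{\gamma_{\max}\Big(\sum A_i\Big)\ge x\Big\}\le p(e\mu/x)^{x/h}.$$

Take $A_i=1_{\{W_i<t\}}u_iu_i'$, so that $\mu\le t$ and $S\succeq t(I-\sum A_i)$. The assumptions give $1/(4h)\ge\max(\log p,9)$. Hence, for $t\le1/(2e^2)$,

$$P\{\gamma_{\min}(S)<t/2\}\le p(2et)^{1/(2h)}\le(2et)^9.$$

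This proves the first claim.

For iid centered scalars $\zeta_i$ with a finite eighth moment and nonrandom vectors $y_i$, the Marcinkiewicz–Zygmund inequality gives

$$\mathbb E\Big|\sum\zeta_iy_i\Big|^8\le K\,\mathbb E\zeta_1^8\Big(\sum|y_i|^2\Big)^4.\tag{10}$$

In particular, $(\mathbb E|(S-I)u_i|^4)^{1/2}\le Kh|u_i|^2$. By Cauchy–Schwarz,

$$\mathbb E|(S-I)T|^2=\sum_i\mathbb E\,W_i^2|(S-I)u_i|^2\le Kph.$$

Finally, $a'\Sigma_Wa=\min_y|Ua-DUy|^2$. Expanding about $y=a/2$ gives

$$a'\Sigma_Wa=\sum_i(1-W_i/2)^2(u_i'a)^2-G'Q^{-1}G,\qquad G=\sum_i(W_i-W_i^2/2)(u_i'a)u_i.$$

The first sum has mean $1/2$ and variance at most $Kh$. The summands of $G$ are centered, so $\mathbb E|G|^8\le Kh^4$ by (10). Since $Q\succeq S^2$, we have $G'Q^{-1}G\le\|S^{-1}\|^2|G|^2$, whose second moment is at most $Kh^2$. □

**Lemma 3.3.** *(a) For smooth $g$ with bounded first and second derivatives, the vector field $f(x)=\int_0^1\mathbb E\nabla g(tx+\sqrt{1-t^2}\,\xi)\,dt$ satisfies*

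$$x'f(x)-\operatorname{div}f(x)=g(x)-\mathbb Eg(\xi).$$

*Both $|f|$ and $\|\nabla f\|_F$ are at most $\sup|\nabla g|$, and $\|\nabla f\|\le\sup\|\nabla^2g\|$.*

*(b) A draw $\theta\sim\pi_{n,z}$ can be coupled with $\xi$ so that $\mathbb E|\theta-z-\xi|^2\le\Lambda_n^2$. Under $\pi_{n,z}$, every $1$-Lipschitz function has variance at most $1$.*

*Proof.* Part (a) is the Ornstein–Uhlenbeck solution of Stein's equation. For the Frobenius bound, integrate by parts to get

$$\nabla f(x)=\int_0^1\frac t{\sqrt{1-t^2}}\,\mathbb E\big[\nabla g(tx+\sqrt{1-t^2}\,\xi)\,\xi'\big]dt,$$

and apply Bessel's inequality to each row.

For (b), the inequalities of Talagrand (1996) and Gross (1975) bound the squared quadratic transport distance from $N(z,I)$ by the relative Fisher information. Here that information is $\pi_{n,z}(|\nabla V_n|^2)\le\Lambda_n^2$. The variance bound is the inequality of Brascamp and Lieb (1976), since $V_n$ is convex. □

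We next construct a test statistic. Let $\chi(u)=\frac32-2e^{1/4}\cos u+\frac e2\cos2u$. Its key property is that

$$\mathbb E\chi(u+\zeta)=(1-\cos u)^2\qquad\text{for }\zeta\sim N(0,\tfrac12)\text{ and all }u\in\mathbb C.\tag{11}$$

With $\bar a_j=a_j/|a_j|$, put

$$H(x)=p^{-1/2}\sum_{j:\,\beta_{0,j}=0}\chi(\bar a_j'x).$$

Since $\sum_j\bar a_j\bar a_j'\preceq\kappa^2I$, we have $|H|\le K\sqrt p$, $|\nabla H|\le K$ and $\|\nabla^2H\|\le K/\sqrt p$.

**Lemma 3.4.** *If $\theta\mid Z\sim\pi_{n,Z}$, then $H(Z-\theta/2)$ has mean at most $-c\ell_n\sqrt p$ and variance at most $K$.*

*Proof.* By Lemma 3.3(b), the variance given $Z$ is at most $K$. The conditional mean has gradient $\pi_{n,z}(\nabla H)+\operatorname{Cov}_{\pi_{n,z}}(H,\theta)$ in $z$. Its norm is at most $K$, by the same lemma and Cauchy–Schwarz. The Gaussian Poincaré inequality then bounds the total variance.

For the mean, let $f_z$ be the field of Lemma 3.3(a) for $g_z(x)=H((z-x)/2)$. By (11), $\mathbb Eg_Z(\xi)=0$ when $\xi$ is independent of $Z$. Integration by parts under the posterior gives

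$$\mathbb EH(Z-\theta/2)=-\mathbb E\,\nabla V_n(\theta)'f_Z(\theta-Z).\tag{12}$$

We replace $\theta$ by $Z+\xi$ on the right, using the coupling of Lemma 3.3(b). The change in $f_Z$ costs at most $K\Lambda_n^2/\sqrt p$. To bound the change in $\nabla V_n$, let $F$ count the indices $j$ for which $b_j+a_j'\theta$ and $b_j+a_j'(Z+\xi)$ differ in sign. For any $t>0$, each such index satisfies $|b_j+a_j'(Z+\xi)|\le t$ or $|a_j'(\theta-Z-\xi)|>t$. Hence

$$\mathbb EF\le Kpt+K\ell_n^2p/t^2.$$

Take $t=\ell_n^{2/3}$. The change in $\nabla V_n$ has norm at most $K\ell_n\sqrt F$, so the whole replacement costs at most $K\ell_n^{4/3}\sqrt p$.

Put $\xi_1=(Z-\xi)/2$, and let $\tilde\xi$ be an independent copy of $\xi$. Gaussian integration by parts gives

$$-\mathbb E\,\nabla V_n(Z+\xi)'f_Z(\xi)=\mathbb E\,V_n(Z+\tilde\xi)H(\xi_1)-\mathbb E\,V_n(Z+\xi)H(\xi_1).$$

The last term vanishes, because $Z+\xi$ is independent of $\xi_1$ and $\mathbb EH(\xi_1)=0$. In the other term, $Z+\tilde\xi=\xi_1+\xi_2$, where $\xi_2\sim N(0,\frac32I)$ is independent of $\xi_1\sim N(0,\frac12I)$. Use $|x|=\pi^{-1}\int_{\mathbb R}t^{-2}(1-\cos tx)\,dt$, and apply (11) at an imaginary argument. With $\rho_{jk}=\bar a_j'a_k$, this yields

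$$\mathbb E\,\chi(\bar a_j'\xi_1)\,|b_k+a_k'(\xi_1+\xi_2)|=-\frac1\pi\int_{\mathbb R}\cos(tb_k)\,w_{jk}(t)\,dt,\tag{13}$$

where

$$w_{jk}(t)=t^{-2}e^{-t^2|a_k|^2}\{\cosh(t\rho_{jk}/2)-1\}^2\ge0.$$

We have $\kappa^{-1}\le|a_k|^2\le\kappa$ and $\sum_k\rho_{jk}^2\le\kappa$. The power series of $\cosh$ therefore gives $\int w_{jk}\ge c\rho_{jk}^4$ and $\int|dw_{jk}/dt|\le K\rho_{jk}^4$.

If $b_k=0$, then (13) is nonpositive, and for $k=j$ it is at most $-c$. If $b_k\ne0$, integration by parts bounds it by $K\rho_{jk}^4/K_0$. For large $K_0$, the sum over $k$ is thus at most $-c/2$ for each $j$ with $\beta_{0,j}=0$. There are at least $p/\kappa$ such $j$. So (12) is at most $(-c\ell_n+K\ell_n^{4/3})\sqrt p$, and the claim follows for small $c_0$. □

*Proof of Theorem 2.2.* (a) Put $H^*=H(Z-\theta^*/2)$. Given $\mathcal G$, the vector $Z-\theta^*/2$ is normal with covariance $\Sigma_W\preceq I$. Thus $\operatorname{Var}(H^*\mid\mathcal G)\le K$. The right side of (11) is nonnegative for real $u$, and the left side is uniformly Lipschitz in the variance of $\zeta$. Therefore, whatever the rule,

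$$\mathbb E(H^*\mid\mathcal G)\ge-\Gamma,\qquad \Gamma=Kp^{-1/2}\sum_j|\bar a_j'\Sigma_W\bar a_j-\tfrac12|.$$

Lemma 3.2 gives $\mathbb E\Gamma^2\le Kp^2/n$. Let $m=c\ell_n\sqrt p$ be the bound in Lemma 3.4. For large $K_0$,

$$\mathbb EH^*-\mathbb EH(Z-\theta/2)\ge m-Kp/\sqrt n\ge m/2.$$

For each value of $Y$, the function $\theta\mapsto H(Z-\theta/2)$ is $K$-Lipschitz and bounded by $K\sqrt p$. This proves the bounds on $\Delta_n^W$ and $\Delta_n$. By Chebyshev's inequality,

$$P\{H(Z-\theta/2)>-m/2\}\le K/m^2,\qquad P\{H^*\le-m/2\}\le K(1+p^2/n)/m^2.$$

Testing on the set $\{\theta:H(Z-\theta/2)\le-m/2\}$ proves the bound on $\Delta_n^{TV}$.

(b) Each of the two estimators has the form $S^{-1}(T-G)$ with $|G|\le\Lambda_n$, by the optimality conditions. By Lemma 3.2, its expected distance from $T$ is at most $K(\Lambda_n+\sqrt{ph})$.

We compare $\zeta=T-Z=\sum(W_i-1)\eta_iu_i$ with a normal vector by the Stein kernel method (Ledoux, Nourdin and Peccati, 2015). Exponential weights satisfy $\mathbb E(W_1-1)k(W_1)=\mathbb EW_1\dot k(W_1)$ for smooth Lipschitz $k$ with derivative $\dot k$. Take $g$ and $f$ as in Lemma 3.3(a), with $g$ also $1$-Lipschitz. Then

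$$\mathbb E[g(\zeta)\mid Y]-\mathbb Eg(\xi)=\mathbb E\big[\operatorname{tr}\{(A-I)\nabla f(\zeta)\}\mid Y\big],\qquad A=\sum_iW_i\eta_i^2u_iu_i'.$$

Such $g$ approximate every $1$-Lipschitz function uniformly. The expected Wasserstein distance between the law of $T$ given $Y$ and $N(Z,I)$ is therefore at most $\mathbb E\|A-I\|_F\le K\sqrt{ph}$.

By Lemma 3.3(b), $N(Z,I)$ is within $\Lambda_n$ of the posterior. Adding the three bounds gives $\Delta_n^W\le K(\ell_n\sqrt p+p/\sqrt n)\le K\ell_n\sqrt p$. □

For the rest of the Appendix, $p$ is fixed and $\pi_y$ is the limiting posterior given by (6), with $\ell>0$ and $q<p$. We use the same symbol for its density, and put

$$M_y(z)=\int e^{z'(\theta-y)}\pi_y(\theta)\,d\theta,\qquad y\in\mathbb R^p,\ z\in\mathbb C^p.$$

**Lemma 3.5.** *The radius $r=r(\beta_0)$ lies in $(0,\infty)$. For each $r_2\in(0,r)$ there are functions $k_y$ such that, for real $x$ and uniformly in $y$,*

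$$\frac1{M_y(x)}=\int e^{i\omega'x}k_y(\omega)\,d\omega,\qquad |k_y(\omega)|\le Ke^{-r_2|\omega|},\qquad \int k_y=1.$$

*Proof.* Let $\Lambda$ be the Lipschitz constant of $V$. Uniformly in $y$,

$$ce^{-|w|^2/2-\Lambda|w|}\le\pi_y(y+w)\le Ke^{-|w|^2/2+\Lambda|w|}.\tag{14}$$

For real $x$ and $t$, it follows that

$$ce^{|x|^2/2-\Lambda|x|}\le M_y(x)\le Ke^{|x|^2/2+\Lambda|x|},\qquad |M_y(x+it)|=M_y(x)\,|M_{y+x}(it)|.\tag{15}$$

If $r=\infty$, then $M_0$ has no zeros. By (15) and the Borel–Carathéodory inequality, $\log M_0$ is then quadratic. This is impossible because $\pi_0$ is not normal.

By (15), the $M_y$ form a normal family of entire functions with $M_y(0)=1$. Hence $r>0$. None of them vanishes on the tube $\{|\operatorname{Im}z|<r\}$. By Hurwitz's theorem, neither does any of their limits. Therefore $|M_y(it)|\ge c$ for all $y$ and all $|t|\le r_2$. By (15),

$$|1/M_y(x+it)|\le Ke^{-|x|^2/4}\qquad\text{for }|t|\le r_2.$$

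Fourier inversion and a contour shift give the representation and the bound on $k_y$. Taking $x=0$ gives $\int k_y=1$. □

The next lemma uses a frequency cutoff, as in deconvolution density estimation (Stefanski and Carroll, 1990). The main work is to keep the deconvolved posterior positive with the cutoff close to $2r/v$.

**Lemma 3.6.** *Let $0<r_1<r$. For all sufficiently small $v$ there is a Markov kernel $P_y$ with*

$$\sup_z\big\|\mathbb EP_{z+\sqrt v\xi}-\pi_z\big\|_{L^1}\le Ke^{-2r_1^2/v},$$

*where $K$ does not depend on $v$.*

*Proof.* Fix $r_2\in(r_1,r)$ and a constant $\tau\ge2$ with $\tau^2>9r_1/(r_2-r_1)$. Assume $v\le1/(2\tau^2)$, put $\Omega=2r_1/v$, and define

$$J(z)=(2\pi\tau^2)^{-p/2}\int_{|u|\le\Omega}\exp\Big\{\frac{(z-iu)'(z-iu)}{2\tau^2}\Big\}du,\qquad z\in\mathbb C^p.$$

If the integral ran over all of $\mathbb R^p$, this expression would equal $1$. So for real $w$ and $\omega$,

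$$\begin{aligned}|J(w+i\omega)|&\le e^{|w|^2/(2\tau^2)}P(|\omega+\tau\xi|\le\Omega),\\ |1-J(w+i\omega)|&\le e^{|w|^2/(2\tau^2)}P(|\omega+\tau\xi|>\Omega).\end{aligned}\tag{16}$$

For $|\omega|\le\Omega$ we have $v|\omega|^2/2\le r_1|\omega|$. For $|\omega|=\Omega+x$ with $x>0$, the first probability in (16) is at most $e^{-x^2/(2\tau^2)}$, and $v|\omega|^2/2=r_1|\omega|+r_1x+vx^2/2$. In both cases,

$$e^{v|\omega|^2/2}|J(w+i\omega)|\le Ke^{|w|^2/(2\tau^2)+r_1|\omega|}.\tag{17}$$

The function $e^{-vz'z/2}J(z)$ is the Laplace transform of a real function $\mu$ with Gaussian decay. Indeed, its integrand is a multiple of the transform of a normal density with covariance $(\tau^{-2}-v)I$ and imaginary mean $-iu/\tau^2$, and the domain of $u$ is bounded and symmetric. Define the signed kernel

$$L_y(\theta)=\int\pi_{y+x}(\theta)\mu(x)\,dx.$$

Write $w=\theta-y$, so that $\pi_{y+x}(\theta)=\pi_y(\theta)e^{x'w}/M_y(x)$. The convolution of $\mu$ with $N(0,vI)$ has Laplace transform $J$. Lemma 3.5 and Fubini's theorem therefore give

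$$L_y(\theta)=\pi_y(\theta)e^{-v|w|^2/2}\int e^{v|\omega|^2/2-ivw'\omega}J(w+i\omega)k_y(\omega)\,d\omega,\tag{18}$$

$$\mathbb EL_{y+\sqrt v\xi}(\theta)=\pi_y(\theta)\int J(w+i\omega)k_y(\omega)\,d\omega.\tag{19}$$

Markov's inequality gives $P(|\omega+\tau\xi|>\Omega)\le Ke^{r_1|\omega|-r_1\Omega}$. Combining this with (14), (16) and (19), we obtain

$$\sup_y\|\mathbb EL_{y+\sqrt v\xi}-\pi_y\|_{L^1}\le Ke^{-r_1\Omega}=Ke^{-2r_1^2/v}.\tag{20}$$

Also $\int L_y(\theta)\,d\theta=J(0)=1+\mathcal O(e^{-2r_1^2/v})$.

It remains to bound the negative part of $L_y$. By (14), (17) and (18), $|L_y(\theta)|\le Ke^{-3|w|^2/8+\Lambda|w|}$. So the region $|w|>3r_1/\sqrt v$ has absolute mass at most $Ke^{-9r_1^2/(4v)}$.

We claim that on $|w|\le3r_1/\sqrt v$ the integral in (18) tends to $1$ as $v\downarrow0$, uniformly in $y$ and $w$. By (17), the part with $|\omega|>\Omega/2$ is at most

$$K\exp\Big\{\frac{9r_1^2}{2\tau^2v}-\frac{(r_2-r_1)r_1}{2v}\Big\},$$

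which tends to zero by the choice of $\tau$. On $|\omega|\le\Omega/2$, (16) gives $|1-J|\le e^{K/v}P(\tau|\xi|>r_1/v)\to0$. On the same set, the factor $e^{v|\omega|^2/2-ivw'\omega}$ has modulus at most $e^{r_1|\omega|}$. For each fixed $\omega$ it tends to $1$ uniformly in $w$, because $v|w|\le3r_1\sqrt v$. Since $|k_y|\le Ke^{-r_2|\omega|}$ and $\int k_y=1$, dominated convergence proves the claim.

Thus $L_y$ is positive on this region for small $v$. Let $P_y$ be the positive part of $L_y$, normalized to have mass one. Then $\sup_y\|P_y-L_y\|_{L^1}\le Ke^{-2r_1^2/v}$, and (20) completes the proof. □

*Proof of Theorem 2.3.* (a) Write $M=M_0$. By Lemma 3.5, there is a zero $z_0=x_0+it_0$ of $M$ with $2|t_0|^2<2r(\beta_0)^2+\varepsilon/2$. Let $g(\theta)=e^{-it_0'\theta}$ and

$$\psi(z)=\phi(z)\pi_z(g)=\phi(z)M(z-it_0)/M(z),\qquad z\in\mathbb R^p.$$

Put $\delta=\liminf\Delta_n$. Pass to a subsequence on which $\Delta_n\to\delta$ and $\mathbb E[g(\theta^*)\mid Z=z]$ converges in the weak-star topology of $L^\infty$. Let $\psi^*$ be $\phi$ times the limit. By (7) and the definition of $\Delta_n$,

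$$|\widehat{\psi^*}(\omega)|\le e^{-s^2|\omega|^2/2},\qquad |\widehat\psi(\omega)-\widehat{\psi^*}(\omega)|\le K\delta.$$

We may therefore take $\psi^*$ to be entire and to satisfy (8). Consider the entire function

$$F(z)=e^{-z'z}\{\phi(z)M(z-it_0)-M(z)\psi^*(z)\}.$$

Its value $F(z_0)=e^{-z_0'z_0}\phi(z_0)M(x_0)$ is nonzero and depends on neither the weights nor the rule.

We bound $\widehat F$ in two ways. First, on $\mathbb R^p$ we have $F=A(\psi-\psi^*)$ with $A(z)=e^{-z'z}M(z)$. By (15), $|A(x+it)|\le Ke^{-|x|^2/4+|t|^2}$, so a contour shift shows that $\widehat A$ is integrable. The convolution formula then gives $|\widehat F|\le K\delta$.

Second, put $\alpha=2+s^{-2}=3+1/v$. By (8) and (15),

$$|F(x+it)|\le K\alpha^{p/2}e^{-|x|^2/4+\alpha|t|^2/2}.$$

Shifting the contour to $t=\omega/\alpha$ gives $|\widehat F(\omega)|\le K\alpha^{p/2}e^{-|\omega|^2/(2\alpha)}$.

Insert the geometric mean of these two bounds into the inversion formula at $z_0$:

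$$|F(z_0)|\le K\sqrt\delta\,\alpha^{p/4}\int e^{t_0'\omega-|\omega|^2/(4\alpha)}d\omega\le K\sqrt\delta\,\alpha^{3p/4}e^{\alpha|t_0|^2}.$$

Hence $\delta\ge c\alpha^{-3p/2}e^{-2\alpha|t_0|^2}$. Since $\alpha^{-3p/2}\ge ce^{-\varepsilon/(2v)}$ for all $v>0$, part (a) follows.

(b) By enlarging $K$, we may assume that $v$ is small. Take $\pi_z$ as in (6) with $\beta_0=0$, and choose $r_1\in(0,r(0))$ with $2r_1^2\ge2r(0)^2-\varepsilon$. Let $P_y$ be the kernel of Lemma 3.6 for variance $v+v^2$.

Use the coordinates $\vartheta=\sqrt n\,C^{1/2}\beta/\sigma$, which do not involve $\beta_0$. Total variation is unaffected by this choice. Let $\hat z$ and $\hat y$ be the ordinary and weighted least squares estimators in these coordinates. The rule draws $\xi$ and then draws $\vartheta$ from $P_{\hat y+v\xi}$.

The difference $\hat y-\hat z=C^{1/2}C_n^{-1/2}(S^{-1}T-Z)$ does not depend on $\beta_0$. By Lemma 2.1, its law given $Y$ converges weakly, in probability, to $N(0,vI)$. For every Borel set $B$, the map $y\mapsto\mathbb EP_{y+v\xi}(B)$ is bounded by $1$ and is $v^{-1}$-Lipschitz. So the conditional law of the rule is within $o(1)$ of $\mathbb E_\xi P_{\hat z+\sqrt{v+v^2}\,\xi}$ in expected total variation, uniformly in $\beta_0$. By Lemma 3.6, the latter law is within

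$$Ke^{-2r_1^2/(v+v^2)}\le Ke^{2r_1^2}e^{-2r_1^2/v}$$

of $\pi_{\hat z}$.

Finally, under (4) the vector $w=\vartheta-\hat z$ has density proportional to

$$\exp\Big\{-\tfrac12w'C^{-1/2}C_nC^{-1/2}w-\frac{\ell_n}{\ell}\,[V(\hat z+w)-V(\hat z)]\Big\}.$$

Because $V$ is Lipschitz, $C_n\to C$ and $\ell_n\to\ell$, the posterior of $\vartheta$ is within $o(1)$ of $\pi_{\hat z}$ in total variation, uniformly in $\hat z$. This proves (b). The final limit in the theorem follows from (b) and from (a) at $\beta_0=0$. □
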